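# Harmful overfitting and the tuning threshold for $k$-degree neural networks in polynomial dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of fixed depth and unrestricted width whose coordinatewise activation is homogeneous of degree $k>1$ and is not a polynomial. Each of the $n$ inputs consists of an intercept and a sub-Gaussian vector in $\mathbb R^d$ with norm of order $\sqrt d$, where $n^\alpha\le d\le n^{1-\alpha}$. The responses have bounded moments and contain independent noise. We prove that the least scale of an interpolating network is of order $(n/d)^{k/2}$, and that every interpolant whose Frobenius norm is within a constant factor of the minimum has excess risk bounded away from zero. Maximum-margin classifiers fail in the same way under label noise. If the regression function is a network of bounded scale, then scale regularization with tuning parameter $\lambda\to0$ is consistent for the truncated squared error if and only if $\lambda(n/d)^{k/2}\to\infty$. In that case consistent interpolants also exist, once the norm may exceed its minimum by any diverging factor.

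*Keywords:* $k$-degree neural networks; scale regularization; benign overfitting; minimum-norm interpolation

*2020 Mathematics Subject Classification:* Primary 62M45; Secondary 62G08

## 1. Introduction

Statistical guarantees for regularized neural networks usually require a sufficiently large tuning parameter. In practice, networks are often regularized so weakly that they fit noisy data exactly. It is therefore natural to ask how much regularization is really necessary, and whether the answer can be none.

We address this question in the regression model
$$y_i=g_*(\mathbf x_i)+\epsilon_i,\qquad i\in\{1,\dots,n\},\tag{1.1}$$
for the networks
$$g_\Theta(\mathbf x)=W^L\sigma(\cdots W^1\sigma(W^0\mathbf x)\cdots),\qquad \Theta=(W^L,\dots,W^0).\tag{1.2}$$
The activation $\sigma$ acts coordinatewise and satisfies $\sigma(ct)=c^k\sigma(t)$ for $c\ge0$. Thus $g_{c\Theta}=c^Dg_\Theta$, where $D=1+k+\dots+k^L$. We call
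$$\kappa(\Theta):=\|\Theta\|_F^D,\qquad \|\Theta\|_F^2:=\sum_{l=0}^L\|W^l\|_F^2,$$
the *scale* of the network. Scale regularization minimizes
$$\frac1n\sum_{i=1}^n(y_i-g_\Theta(\mathbf x_i))^2+\lambda\kappa(\Theta).\tag{1.3}$$

Taheri *et al.* [21] introduced this method for $k=1$. Chen *et al.* [6] extended it to $k>1$, and each of their regularizers $\|\cdot\|_F^\beta$ leads to (1.3). For inputs with norm of order $\sqrt d$, the explicit guarantees of both papers require $\lambda$ to be at least of order $\sqrt{d/n}$. They leave open what happens for smaller $\lambda$, including the limit $\lambda\downarrow0$, which is interpolation with minimum Frobenius norm.

**Earlier work on interpolation.** Minimum-norm interpolation can be consistent in linear regression [1]. When $n$ grows like a non-integer power of $d$, kernel interpolants on the sphere are consistent for polynomial targets of low degree [9], and wide linearized networks behave similarly [15]. Benign overfitting has also been proved for two-layer networks whose input dimension exceeds the sample size [8, 14], including networks with powers of ReLU [4].

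Negative results are known for univariate ReLU networks [12, 14], for Laplace kernels and Sobolev norms in fixed dimension [13, 18], and for sparse or minimum-$\ell_1$ linear interpolants [2, 5]. Harel *et al.* [10] study tempered overfitting of threshold networks with binary weights. To our knowledge, no inconsistency theorem was available for minimum-norm networks in the polynomial regime $1\ll d\ll n$, even with one hidden layer.

**Novelties and contributions.** We consider a non-polynomial activation of degree $k>1$, any fixed depth, and sub-Gaussian inputs with an intercept in polynomial dimension (Assumptions 2.1–2.3).

(i) The minimum scale of an interpolant is of order $(n/d)^{k/2}$, with no logarithmic factor. Every network of this order of scale whose training error stays below the noise level is inconsistent, whatever its widths.

(ii) If $g_*$ is a network of bounded scale and $\lambda\to0$, then (1.3) is consistent for the truncated squared error exactly when $\lambda\gg(d/n)^{k/2}$. Regularization is thus necessary, but polynomially less of it suffices than is required in [6].

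(iii) For such $g_*$, the constant factor in (i) cannot be replaced by any diverging factor. At $k=1$, consistent interpolants exist already at scale of order $(n/d)^{1/2}$.

The mechanism is as follows. The Frobenius norm acts on the neurons as an $\ell_p$ quasi-norm with $p=2/(k+1)$; compare [16, 23]. Fitting the noise takes about $n/d$ neurons. Spreading the fit over $M$ times as many divides its variance at a new input by $M$, but multiplies the scale by $M^{(k-1)/2}$. Chatterji and Long [5] identified such a conflict between sparsity and benign overfitting in linear models. We have to show that no use of width or depth avoids it. Because of (iii), neither the upper nor the lower estimates may lose even a logarithm.

Our lower bound uses Maurey's sampling argument [17], randomized telescoping sums [19], and the random codes and medians of Daniely and Granot [7]. The new ingredient is a code with a long deterministic part, which is paid for once, and a short random part, which can be repeated cheaply. Our upper bound uses the Hermite perturbation of Bubeck *et al.* [3], who obtained approximate memorization by ReLU networks with nearly optimal weights. We analyze it by a Lindeberg replacement, which leads to exact interpolation at the optimal order.

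Section 2 contains the assumptions and main results. Section 3 treats classification, and Section 4 discusses what remains open. All proofs are in Appendix A.

## 2. Framework and statistical guarantees

### 2.1. Setting

The depth $L\ge1$ and the activation are fixed, and $\Theta$ ranges over networks of all finite widths. The dimension, the input distribution and $g_*$ may depend on $n$.

**Assumption 2.1.** For some real $k\ge1$ and $\chi\in[-1,1]$, we have $\sigma(t)=t^k$ for $t\ge0$ and $\sigma(t)=\chi|t|^k$ for $t<0$. The function $\sigma$ is not a polynomial.

Up to reflection and normalization, these are all the non-polynomial scalar activations of degree $k$. They include $\max\{t,0\}^k$.

**Assumption 2.2.** The inputs are independent copies of $\mathbf x=(1,\mathbf z)$, where $\mathbf z\in\mathbb R^d$ and $n^\alpha\le d\le n^{1-\alpha}$ for a fixed $\alpha\in(0,1/2)$. For a fixed $C_0$,
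$$\sup_{|\mathbf w|=1}\mathbb E\,e^{(\mathbf w\cdot\mathbf z)^2/C_0}\le2,\qquad n\,\mathbb P\big(|\mathbf z|/\sqrt d\notin[1/2,2]\big)\to0 .$$

Examples are the standard Gaussian distribution and the uniform distributions on $\{-1,1\}^d$ and on the sphere of radius $\sqrt d$.

**Assumption 2.3.** The $\epsilon_i$ are i.i.d. and independent of the inputs. Their law is fixed, with mean zero, variance $v>0$ and all moments finite. Every moment of $g_*(\mathbf x)$ is bounded uniformly in $n$.

The model is *well specified* if $g_*=g_{\Theta_*}$ with $\kappa(\Theta_*)$ bounded in $n$.

We write $P$ and $P_n$ for the population and empirical distributions, and also for the corresponding integrals. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ may depend on $\sigma$, $L$ and the bounds in the assumptions, but never on $n$, $d$ or the widths. Put
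$$\nu:=n/d,\qquad K:=\nu^{k/2},\qquad \kappa_{\min}:=\inf\{\kappa(\Theta):g_\Theta(\mathbf x_i)=y_i\text{ for all }i\}.$$

We measure accuracy by the truncated squared error
$$\mathcal E(g):=P\min\{(g-g_*)^2,1\},$$
and *consistency* means that $\mathcal E\to0$ in probability. The excess prediction risk $P(g-g_*)^2$ is at least $\mathcal E(g)$, so our lower bounds hold for it as well.

### 2.2. Main results

**Theorem 2.1.** *Let $k>1$ and let Assumptions 2.1–2.3 hold.*

(a) *W.h.p., $cK\le\kappa_{\min}\le CK$. The upper bound is achieved with hidden widths $(n+1,2,\dots,2)$.*

(b) *For all $A\ge1$ and $\varepsilon>0$ there is $\delta>0$ such that, w.h.p., every $\Theta$ with*
$$\kappa(\Theta)\le A\kappa_{\min}\qquad\text{and}\qquad\frac1n\sum_{i=1}^n(y_i-g_\Theta(\mathbf x_i))^2\le v-\varepsilon$$
*satisfies $\mathcal E(g_\Theta)\ge\delta$.*

In particular, minimum-norm interpolation is inconsistent in every architecture at least as wide as the one in (a), even when $g_*=0$.

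To avoid questions of existence, we call $\hat\Theta$ a *solution* of (1.3) if its objective value is within $\lambda$ of the infimum.

**Theorem 2.2.** *Let $k>1$, let Assumptions 2.1–2.3 hold, and let the model be well specified. Suppose that $0<\lambda=\lambda_n\to0$.*

(a) *If $\lambda K\to\infty$, then $\mathcal E(g_{\hat\Theta})\to0$ in probability, uniformly over the solutions.*

(b) *If $\lambda K$ is bounded, then there is $\delta>0$ such that, w.h.p., every solution has $\mathcal E(g_{\hat\Theta})\ge\delta$.*

*Consequently, scale regularization is consistent if and only if $\lambda(n/d)^{k/2}\to\infty$.*

The next result shows that $A$ cannot diverge in Theorem 2.1(b). It is an existence statement, and its construction uses $g_*$.

**Theorem 2.3.** *Let $k\ge1$, let Assumptions 2.1–2.3 hold, and let the model be well specified. For every sequence $M_n\to\infty$ there is, w.h.p., an interpolant with*
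$$\kappa(\Theta)\le CM_n^{(k-1)/2}K\qquad\text{and}\qquad\mathcal E(g_\Theta)\le C/M_n+o(1).$$

The negative results follow from one principle: a network of scale $O(K)$ cannot behave on a fixed fraction of the sample in a way that is rare in the population.

**Theorem 2.4.** *Let $k>1$ and let Assumptions 2.1 and 2.2 hold. Fix $b,\rho\in(0,1]$, $A\ge1$ and $0<\gamma<(k-1)/2$. Let $\ell(\mathbf x,t)$ be non-random, measurable and $1$-Lipschitz in $t$; it may depend on $n$. Then, w.h.p., every $\Theta$ with $\kappa(\Theta)\le AK$ satisfies*
$$P_n\{\ell(\mathbf x,g_\Theta(\mathbf x))\ge b\}\ge\rho\quad\Longrightarrow\quad P\{\ell(\mathbf x,g_\Theta(\mathbf x))\ge b/2\}\ge\exp(-CA^{1/\gamma}).$$
*The constant $C$ may depend on $b,\rho,\gamma$, but not on $A$.*

**Remark 2.1.** This is not a uniform law of large numbers, since for large $A$ these networks fit every pattern of signs on the sample (Lemma A.6). For $k=1$ the scale bound in Theorem 2.3 does not depend on $M_n$, so no positive lower bound of this kind holds at degree one.

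## 3. Example: weak $l_\beta$-regularization and maximum margins

The regularizer in [6] is motivated by Wei *et al.* [22]. They show that global minimizers of the logistic loss with a vanishing penalty $\lambda\|\Theta\|_F^\beta$ approach the largest value of the normalized margin
$$\operatorname{mar}(\Theta):=\min_i y_ig_\Theta(\mathbf x_i)/\kappa(\Theta).$$
Let $s_*$ be any measurable function with values $\pm1$. Obtain $y_i$ by flipping $s_*(\mathbf x_i)$ independently with a fixed probability $\pi_0\in(0,1/2)$, so that the Bayes error is $\pi_0$.

**Corollary 3.1.** *Let $k>1$ and let Assumptions 2.1 and 2.2 hold. W.h.p., some network with hidden widths $(n+1,2,\dots,2)$ has $\operatorname{mar}(\Theta)\ge c/K$. For every $a>0$ there is $\delta>0$ such that, w.h.p., every network with $\operatorname{mar}(\Theta)\ge a/K$ has misclassification probability at least $\pi_0+\delta$.*

Thus maximizing the margin, even up to a constant factor, is inconsistent for every labelling rule $s_*$.

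## 4. Discussion

In the setting of Section 2, the scale $(n/d)^{k/2}$ determines both the cost of fitting noise and the amount of regularization needed for consistency. Three questions remain.

First, in a well-specified model our bounds place the best error of an interpolant of scale $AK$, for large fixed $A$, between $\exp(-CA^{1/\gamma})$ and $CA^{-2/(k-1)}$. We do not know its order. Second, we give no upper bound on the untruncated risk of the minimum-norm interpolant. Third, our theorems apply to the output of gradient descent only when its norm is within a constant factor of the minimum, and we do not determine when this occurs. Fixed input dimension and polynomial activations are also not covered.

## Appendix A. Proofs in Sections 2 and 3

We write $[t]_T$ for the projection of $t$ onto $[-T,T]$, and set $p:=2/(k+1)$. The symbols $\mathsf E$ and $\|\cdot\|_{L^q}$ refer to auxiliary randomness, with the data held fixed. We use Rosenthal's inequality [20]: for independent centered $X_j$ and $q\ge2$,
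$$\mathsf E\Big|\sum X_j\Big|^q\le C_q\Big\{\Big(\sum\mathsf EX_j^2\Big)^{q/2}+\sum\mathsf E|X_j|^q\Big\}.$$
We also use Gaussian hypercontractivity [11, Chapter 5]: a polynomial $X$ of degree at most $J$ in Gaussian variables satisfies $\|X\|_{L^q}\le C_{q,J}\|X\|_{L^2}$.

### A.1. Proof of Theorem 2.4

In this subsection $k>1$. Put
$$T=\log n,\qquad T'=(\log n)^{k+1},\qquad Q=2k^L,\qquad \mathcal B=\{|\mathbf x|\le3\sqrt d\}.$$

**Lemma A.1.** *W.h.p., all $\mathbf x_i$ lie in $\mathcal B$ and, for $\mu\in\{P,P_n\}$ and all $|\mathbf w|\le1$,*
$$\mu|[\mathbf w\cdot\mathbf x]_{T'}|^Q\le C,\qquad \mu\big((\mathbf w\cdot\mathbf x)^2\mathbf 1\{|\mathbf w\cdot\mathbf x|>T\}\big)\le C/\nu.$$
*In particular, $\mu(\mathbf w\cdot\mathbf x)^2\le C$.*

*Proof.* The claims about $\mathcal B$ and $P$ follow from Assumption 2.2. For the first empirical bound, apply Hoeffding's inequality on a $1/n$-net of the unit ball. The failure probability is at most $(3n)^{d+1}\exp(-2n/T'^{2Q})=o(1)$, and passing to the net changes the function by $o(1)$ on $\mathcal B$.

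For fixed $\mathbf w$ and $I\subset\{1,\dots,n\}$, the probability that $\sum_{i\in I}(\mathbf w\cdot\mathbf x_i)^2>Ct$ is at most $2^{|I|}e^{-t}$. A union bound over $I$ and a $1/2$-net of the sphere gives, w.h.p.,
$$\sum_{i\in I}(\mathbf w\cdot\mathbf x_i)^2\le C(d+|I|\log n)\qquad\text{for all }I\text{ and }|\mathbf w|\le1.$$
For $I=\{i:|\mathbf w\cdot\mathbf x_i|>T\}$, the left side is at least $|I|\log^2n$. It is therefore at most $2Cd$ for large $n$. ∎

We work on the event of Lemma A.1. A set is *negligible* if its measure under $P+P_n$ is $o(1)$, uniformly over the networks considered. Define, using finite sums,
$$\mathcal F_0=\{t[\mathbf w\cdot\mathbf x]_T:|t|\le1,\ |\mathbf w|\le1\},\qquad \mathcal F_l=\Big\{\sum_jc_j\sigma(f_j):f_j\in\mathcal F_{l-1},\ \sum_j|c_j|^p\le1\Big\}.$$

**Lemma A.2.** *If $\|\Omega\|_F\le1$, there is $f\in\mathcal F_L$ such that $K|g_\Omega-f|=o(1)$ outside a negligible set.*

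*Proof.* Let $\Omega=(W^L,\dots,W^0)$, and write the rows of $W^0$ as $a_j\mathbf w_j$ with $a_j\ge0$ and $|\mathbf w_j|=1$. Obtain $f$ from $g_\Omega$ by replacing each $\mathbf w_j\cdot\mathbf x$ with $[\mathbf w_j\cdot\mathbf x]_T$.

If $\sum u_j^2\le1$ and $\sum a_j^2\le1$, Hölder's inequality gives $\sum(|u_j|a_j^k)^p\le1$. Apply this to the row norms of each layer in turn. It shows that every linear functional of norm at most one of the $l$th hidden layer belongs to $\mathcal F_l$. Hence $f\in\mathcal F_L$.

Let $b_j$ be the column norms of $W^1$, and set
$$S_0=\sum_ja_j^2(\mathbf w_j\cdot\mathbf x)^2\mathbf 1\{|\mathbf w_j\cdot\mathbf x|>T\},\qquad S_1=\sum_jb_j^2\mathbf 1\{|\mathbf w_j\cdot\mathbf x|>T\}.$$
By the Cauchy–Schwarz inequality, the replacement changes $W^1\sigma(W^0\mathbf x)$ by at most $S_1^{1/2}S_0^{k/2}$ in norm. Both versions of this vector have norm at most $|W^0\mathbf x|^k$. Each later layer maps the ball of radius $r$ into the ball of radius $r^k$, with Lipschitz constant $kr^{k-1}$. Therefore
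$$|g_\Omega-f|\le C|W^0\mathbf x|^{k^L-k}S_1^{1/2}S_0^{k/2}.$$
By Lemma A.1, the functions $|W^0\mathbf x|^2$, $\nu S_0$ and $\nu S_1$ have bounded integrals under $P+P_n$. So they are at most $\log n$ outside a negligible set, and there $K|g_\Omega-f|\le(\log n)^C\nu^{-1/2}=o(1)$. ∎

We next encode the functions in $\mathcal F_l$. A *word* is a finite string over a fixed finite alphabet containing digits, signs, commas and brackets. Nested lists can thus be read unambiguously, and there are at most $e^{CN}$ words of length at most $N$. Put
$$\theta=k/2-\gamma>1/2,\qquad \mathbb D=\{0,1,2,4,8,\dots\},\qquad \bar m=\max\{m,1\}.$$

**Lemma A.3.** *For each $l\le L$ there is a non-random map $\mathcal D_l$ from pairs of words to functions, with $\mathcal D_l(\emptyset,\emptyset)=0$, that has the following property. Let $f\in\mathcal F_l$ and $m\in\mathbb D$, $m\le n$. Then there are a deterministic word $\mathsf h$, random words $\mathsf t_s$ for $s\in\mathbb D$, and a measure $\Pi$ of mass at most $2^{l+1}$ on the unit ball, such that*
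$$\operatorname{length}(\mathsf h)\le Cmd,\qquad\mathsf E\operatorname{length}(\mathsf t_s)\le Csd,$$
*and, for all $q\ge2$ and $\mathbf x\in\mathcal B$,*
$$|f(\mathbf x)|\le C_qH_q(\mathbf x),\qquad\|\mathcal D_l(\mathsf h,\mathsf t_s)(\mathbf x)-f(\mathbf x)\|_{L^q}\le C_q\bar m^{-\gamma}\bar s^{-\theta}H_q(\mathbf x).\tag{A.1}$$
*Here $H_q(\mathbf x)^q:=1+\int|[\mathbf w\cdot\mathbf x]_{T'}|^{qk^l}\,\Pi(d\mathbf w)$.*

*Proof.* We use induction on $l$.

*The case $l=0$.* Let $f=t[\mathbf w\cdot\mathbf x]_T$. For $m\ge1$, the word $\mathsf h$ records $m$ and approximations $t^0,\mathbf w^0$ from fixed $2^{-m}$-nets of $[-1,1]$ and of the unit ball. For $m=0$ it is empty, and $t^0=0$, $\mathbf w^0=0$. Write $t=t^0+2^{-m}t^1$ and $\mathbf w=\mathbf w^0+2^{-m}\mathbf w^1$, and take $\Pi=\delta_{\mathbf w}+\delta_{\mathbf w^1}$. The first bound in (A.1) is clear.

For $s=0$, decode as $t^0[\mathbf w^0\cdot\mathbf x]_T$. The error is at most
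$$2^{-m}|[\mathbf w\cdot\mathbf x]_T|+\min\{2T,2^{-m}|\mathbf w^1\cdot\mathbf x|\}.$$
The minimum is at most $C\bar m^{-\gamma}(1+|[\mathbf w^1\cdot\mathbf x]_{T'}|)$. This is immediate if $|\mathbf w^1\cdot\mathbf x|\le T'$. Otherwise, use $T\le C\bar m^{-\gamma}T'$ when $m\le\log_2n$, and $2^{-m}|\mathbf x|\le3\cdot2^{-m/2}$ when $m>\log_2n$.

For $s\ge1$, round $t^1$ to a multiple of $2^{-s}$. Round the coordinates of $\mathbf w^1$, independently and without bias, to adjacent multiples of $2^{-s}d^{-1/2}$. By volume comparison there are at most $(C2^s)^{d+2}$ outcomes. The word $\mathsf t_s$ records $s$ and the outcome, and the decoder substitutes the rounded values. By Hoeffding's inequality, the $L^q$ error on $\mathcal B$ is at most $C_q2^{-m-s}(1+|[\mathbf w\cdot\mathbf x]_T|)$. This proves (A.1).

*The induction step: construction.* The class $\mathcal F_{l-1}$ is closed under multiplication by numbers in $[0,1]$. Rounding $|c_j|^p$ up to a power of two and using homogeneity, we may write
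$$f=\sum_j\pm\pi_j^{1/p}\sigma(f_j),\qquad f_j\in\mathcal F_{l-1},\quad\pi_j\in\{1,\tfrac12,\tfrac14,\dots\},\quad\sum_j\pi_j\le2.$$
Let $m_j=m\pi_j$ if this is at least one, and $m_j=0$ otherwise. Then $\bar m_j\ge\bar m\pi_j$. Apply the induction hypothesis to $(f_j,m_j)$, obtaining $\mathsf h_j,\mathsf t_{j,s},\Pi_j$, and put $\Pi=\sum\pi_j\Pi_j$.

For $m\ge1$, the word $\mathsf h$ records $m$ and, for each $j$ with $m_j\ge1$, the sign, $m_j$ and $\mathsf h_j$. It has at most $2m$ entries and length at most $Cmd$. For $m=0$ it is empty. Put
$$\phi_{j,-1}=\sigma(\mathcal D_{l-1}(\mathsf h_j,\emptyset)),\qquad\phi_{j,a}=\sigma(\mathcal D_{l-1}(\mathsf h_j,\mathsf t_{j,2^a}))\quad(a\ge0).$$
For $s=0$, decode as $f^0=\sum\pm\pi_j^{1/p}\phi_{j,-1}$. This is determined by $\mathsf h$, because the terms with $m_j=0$ vanish.

For $s\ge1$ and $0\le a\le\log_2s$, set
$$\xi_{ja}=s\pi_j2^{-a},\qquad\beta_{ja}=\min\{1,\xi_{ja}^{\theta+1/2}\},\qquad Y_{ja}=\pm\pi_j^{1/p}(\phi_{j,a}-\phi_{j,a-1}).$$
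Let $B_{ja}$ be Bernoulli variables with means $\beta_{ja}$, independent of each other and of all the $\mathsf t_{j,s}$. The decoded function will be
$$\tilde f=f^0+\sum_{j,a}\frac{B_{ja}}{\beta_{ja}}Y_{ja}.$$
To specify it, $\mathsf t_s$ records $s$ and the following data for each pair with $B_{ja}=1$: the sign, the integers $a$ and $\log_2\xi_{ja}$, the position of $j$ in $\mathsf h$ if it occurs there, and the words $\mathsf t_{j,\cdot}$ used in $Y_{ja}$.

Since $\log n\le Cd$, such a record has expected length at most $C2^ad(1+|\log_2\xi_{ja}|)$. For fixed $j$ the $\xi_{ja}$ are distinct powers of two. Hence the expected total length is at most
$$Cs+Csd\sum_j\pi_j\sum_a\min\{\xi_{ja}^{-1},\xi_{ja}^{\theta-1/2}\}(1+|\log_2\xi_{ja}|)\le Csd.$$

*The induction step: accuracy.* Fix $\mathbf x\in\mathcal B$, and define $h_j$ by $h_j^q=1+\int|[\mathbf w\cdot\mathbf x]_{T'}|^{qk^l}\Pi_j(d\mathbf w)$. Then $\sum\pi_jh_j^q\le2H_q^q$. Use the induction hypothesis with exponent $qk$, the inequality $|\sigma(t)-\sigma(t')|\le k(|t|+|t'|)^{k-1}|t-t'|$, and Hölder's inequality. They give
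$$|\sigma(f_j)|\le C_qh_j,\qquad\|\phi_{j,a}-\sigma(f_j)\|_{L^q}\le C_q(\bar m\pi_j)^{-\gamma}2^{-a\theta}h_j\quad(a\ge-1).\tag{A.2}$$
Note that $1/p-\gamma=\theta+1/2>1$. Summing (A.2) with weights $\pi_j^{1/p}$ therefore proves the first bound in (A.1), and also the second when $s=0$.

Let $s\ge1$ and $e=\bar m^{-\gamma}s^{-\theta}$. Telescoping gives
$$\tilde f-f=\sum_j\pm\pi_j^{1/p}(\phi_{j,\log_2s}-\sigma(f_j))+\sum_{\xi_{ja}<1}\Big(\frac{B_{ja}}{\beta_{ja}}-1\Big)Y_{ja}.$$
By (A.2), the first sum has $L^q$ norm at most $C_qeH_q$, and
$$\|Y_{ja}\|_{L^q}\le C_qe\,\pi_j^{1/2}\xi_{ja}^\theta h_j.$$
Apply Rosenthal's inequality conditionally on the $Y_{ja}$, followed by Minkowski's inequality. The $q$th moment of the second sum is at most
$$C_qe^q\Big\{\Big(\sum_{\xi_{ja}<1}\pi_j\xi_{ja}^{\theta-1/2}h_j^2\Big)^{q/2}+\sum_{\xi_{ja}<1}\pi_j\xi_{ja}^{\theta-1/2}\Big(\frac{\pi_j}{\xi_{ja}}\Big)^{q/2-1}h_j^q\Big\}.$$
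Here $\pi_j/\xi_{ja}=2^a/s\le1$, and the sums over $a$ are geometric because $\theta>1/2$. By Jensen's inequality the display is at most $C_qe^qH_q^q$. ∎

*Proof of Theorem 2.4.* We will choose constants $\eta$, $M$ and $r$, in this order, with $r$ an odd integer. Suppose that $g=g_\Theta$ satisfies $\kappa(\Theta)\le AK$ and
$$P_n\{\ell(\mathbf x,g)\ge b\}\ge\rho,\qquad P\{\ell(\mathbf x,g)\ge b/2\}\le2^{-r}.\tag{A.3}$$
We construct a set with a short description that contains many sample points and has small probability.

Write $g=AKg_\Omega$ with $\|\Omega\|_F\le1$, and take $f$ from Lemma A.2. Apply Lemma A.3 with powers of two $m\in[M\nu,2M\nu)$ and $s\in(\eta\nu/2,\eta\nu]$, and put $H=H_2^2$. Since $\gamma+\theta=k/2$,
$$AK\|\mathcal D_L(\mathsf h,\mathsf t_s)-f\|_{L^2}\le CAM^{-\gamma}\eta^{-\theta}H^{1/2}\quad\text{on }\mathcal B.\tag{A.4}$$

*Step 1: describing where $H$ is bounded.* Add an atom at the origin so that $\Pi$ has mass $2^{L+1}$. Draw $N=\lceil T'^{2Q}\log n\rceil$ independent points from the normalized measure and round them to a fixed $1/n$-net. Let $\tilde H$ be the resulting Monte Carlo approximation of $H$. On $\mathcal B$ its mean squared error is $O(1/\log n)$. Hence some realization satisfies $|\tilde H-H|\le1$ outside a negligible set. It belongs to a non-random list of at most $(3n)^{(d+1)N}\le2^n$ functions.

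By Lemma A.1, $P_nH\le C$. So for a constant $R$ depending on $\rho$, the set $\mathcal G=\mathcal B\cap\{\tilde H\le R\}$ has $P_n(\mathcal G)\ge1-\rho/4$.

*Step 2: repeating the random part of the code.* Given $\eta$, take $M=C_2A^{1/\gamma}$ with $C_2$ large. By (A.4), Lemma A.2 and Chebyshev's inequality, at each point of $\mathcal G$ outside a negligible set the value $AK\mathcal D_L(\mathsf h,\mathsf t_s)$ is within $b/4$ of $g$ with probability at least $15/16$.

Keep $\mathsf h$ fixed, draw $r$ independent copies of $\mathsf t_s$, and let $\tilde g$ be the pointwise median of the $r$ resulting functions. At the same points, $|\tilde g-g|>b/4$ has probability at most $2^r16^{-r/2}=2^{-r}$. Define
$$S=\{\mathbf x\in\mathcal G:\ell(\mathbf x,\tilde g(\mathbf x))\ge3b/4\}.$$
By (A.3) and the Lipschitz property,
$$\mathsf EP(S)\le2^{1-r}+o(1),\qquad\mathsf EP_n\big((\mathcal G\cap\{\ell(\mathbf x,g)\ge b\})\setminus S\big)\le2^{-r}+o(1).$$
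The expected total length of the random words is at most $Cr\eta n$. By Markov's inequality, some realization has all three quantities at most four times these bounds. If $r\ge20/\rho$ and $n$ is large, it satisfies
$$P(S)\le2^{4-r},\qquad P_n(S)\ge\rho/2.\tag{A.5}$$
Moreover, $S$ belongs to a non-random list of at most $2^{n+C_1(M+r\eta)n}$ sets, where $C_1$ does not depend on $\eta$, $M$, $r$ or $A$.

*Step 3: the union bound.* A fixed set satisfies (A.5) with probability at most $2^n2^{(4-r)\rho n/2}\le2^{3n-r\rho n/2}$. Choose $\eta=\rho/(4C_1)$, then $M$ as in Step 2, and then the least odd $r\ge4(C_1M+5)/\rho$. The probability that some set in the list satisfies (A.5) is at most
$$2^{(4+C_1M-r\rho/4)n}\le2^{-n}.$$
Thus, w.h.p., no network of scale at most $AK$ satisfies (A.3). Since $r\le CA^{1/\gamma}$, the theorem follows. ∎

The same code controls the networks whose scale is a small multiple of $K$.

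**Lemma A.4.** *Let Assumption 2.3 also hold. For every $\varepsilon>0$ there is $a>0$ such that, w.h.p., every $\Theta$ with $\kappa(\Theta)\le aK$ satisfies*
$$P_n(\Delta^2-2\epsilon\Delta)\ge\tfrac12\mathcal E(g_\Theta)-\varepsilon,\qquad\text{where }\Delta=g_\Theta-g_*.$$

*Proof.* For $B\ge1$ let $F_g=([\Delta]_B^2-2\epsilon[\Delta]_B)\mathbf 1\{|\epsilon|\le B\}$, where $\Delta=g-g_*$. Then
$$\Delta^2-2\epsilon\Delta\ge F_g-\epsilon^2\mathbf 1\{|\epsilon|>B\}.$$
The noise is centered and independent of $\mathbf x$. So for a large fixed $B$ we have $PF_g\ge\mathcal E(g)/2-\varepsilon/3$ for all $g$, and $P_n(\epsilon^2\mathbf 1\{|\epsilon|>B\})\le\varepsilon/3$ w.h.p.

Fix $\zeta\in(0,1)$. Apply Lemmas A.2 and A.3 with $m=s\in(\eta\nu/2,\eta\nu]$. After multiplication by $aK$, the coding error is at most $Ca\eta^{-k/2}H_2$, and $(P+P_n)H_2\le C$. Choose first $\eta$ and then $a$ small. By Markov's inequality, each $g_\Theta$ then has an approximant $\tilde g$ in a non-random list of size at most $e^{\zeta n}$ with
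$$(P+P_n)\min\{|g_\Theta-\tilde g|,1\}\le\zeta.$$
Now $|F_g|\le3B^2$ and $|F_g-F_{\tilde g}|\le6B^2\min\{|g-\tilde g|,1\}$. Hoeffding's inequality over the list gives $|(P_n-P)F_{g_\Theta}|\le CB^2\sqrt\zeta$ uniformly, w.h.p. Take $\zeta$ small. ∎

### A.2. Fitting noise at the optimal scale

In this subsection $k\ge1$. Put $q_0=4/\alpha$, and write $\|\mathbf y\|_{n,q}=(n^{-1}\sum|y_i|^q)^{1/q}$ for an arbitrary vector $\mathbf y\in\mathbb R^n$. If $\|\mathbf y\|_{n,q_0}\le1$, then
$$\max_i|y_i|\le n^{\alpha/4}=o(\sqrt\nu).\tag{A.6}$$

**Lemma A.5.** *Under Assumptions 2.1 and 2.2, w.h.p. there is a set $\mathcal R$ with $P(\mathcal R)=1-o(1)$ such that the following holds. For every $\mathbf y$ with $\|\mathbf y\|_{n,q_0}\le1$ there is a random function*
$$\Psi(\mathbf x)=c_*\sqrt\nu\,\{\sigma(\mathbf w_+\cdot\mathbf z)-\sigma(\mathbf w_-\cdot\mathbf z)\},\qquad|c_*|\le C,\quad\mathsf E|\mathbf w_\pm|^4\le C,$$
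*for which*
$$|\mathsf E\Psi(\mathbf x_i)-y_i|\le|y_i|/4+Cd^{-1/2}\quad\text{for all }i,\qquad|\mathsf E\Psi(\mathbf x)|\le Cd^{-1/2}\quad\text{on }\mathcal R.$$
*Moreover, $\|\Psi(\mathbf x)\|_{L^{q_0}}\le C\sqrt\nu$ on the sample and on $\mathcal R$.*

*Proof.* Let $\mathbf u_i=\mathbf z_i/|\mathbf z_i|$ and $\varrho=d^{-1/3}$. For a unit vector $\mathbf u$ and an index set $I$, consider the conditions
$$\max_{j\in I}|\mathbf u\cdot\mathbf u_j|\le\varrho,\qquad\frac1n\sum_{j\in I}(\sqrt d\,\mathbf u\cdot\mathbf u_j)^6\le C.\tag{A.7}$$
W.h.p., all $|\mathbf z_i|/\sqrt d$ lie in $[1/2,2]$ and each $\mathbf u_i$ satisfies (A.7) with $I=\{j:j\ne i\}$. Indeed, given $\mathbf z_i$, the variables $\mathbf u_i\cdot\mathbf z_j$ for $j\neq i$ are independent and sub-Gaussian. Their tail bound gives the first condition. A fourth-moment bound shows that the average of their sixth powers exceeds a large constant with probability $O(n^{-2})$, and we take a union bound over $i$.

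Let $\mathcal R$ consist of the $\mathbf x$ for which $|\mathbf z|/\sqrt d\in[1/2,2]$ and $\mathbf z/|\mathbf z|$ satisfies (A.7) with $I=\{1,\dots,n\}$. The same argument and Markov's inequality give $P(\mathcal R)=1-o(1)$ w.h.p.

*The random weights.* Let $Z$ be standard normal and $\psi(t)=\mathsf E\sigma(t+Z)$. The function $\psi$ is smooth, and each of its derivatives is $O((1+|t|)^k)$. For the probabilists' Hermite polynomials $\mathrm{He}_J$,
$$c_J:=\mathsf E[\mathrm{He}_J(Z)\psi'(Z)]=2^{-(J+1)/2}\,\mathsf E[\mathrm{He}_{J+1}(Z)\sigma(\sqrt2Z)].$$
Since $\sigma$ is not a polynomial, we can fix $J\ge6/\alpha$ with $c_J\ne0$. Then $\varrho^{J/2}\le1/n$.

Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $G_j=G\cdot\mathbf u_j$. We have $\mathsf E[\mathrm{He}_a(G_j)\mathrm{He}_a(G_l)]=a!(\mathbf u_j\cdot\mathbf u_l)^a$. For $a\ge J/2$, the off-diagonal correlations are thus at most $1/n$ in absolute value. By hypercontractivity, for any real $b_l$,
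$$\Big\|\sum_lb_l\mathrm{He}_a(G_l)\Big\|_{L^q}\le C_q\Big(\sum_lb_l^2\Big)^{1/2}\qquad(J/2\le a\le J).\tag{A.8}$$

Put $\tilde y_j=(\sqrt d/(2|\mathbf z_j|))^ky_j$, so that $|\tilde y_j|\le|y_j|$. For a small constant $t\in(0,1]$ define
$$V=\frac t{\sqrt\nu}\sum_j\tilde y_j\mathrm{He}_J(G_j)\mathbf u_j,\qquad\mathbf w_\pm=\frac{G+G'\pm V}{\sqrt d},\qquad c_*=\frac{2^k}{2c_Jt}.$$
The covariance formula gives $\mathsf E|V|^2\le Cd$, and hypercontractivity gives $\mathsf E|\mathbf w_\pm|^4\le C$.

*The mean.* Let $\mathbf x$ be either a sample point $\mathbf x_i$ or a point of $\mathcal R$. Let $\mathbf u=\mathbf z/|\mathbf z|$, and let $I$ be the corresponding index set in (A.7). Then
$$V\cdot\mathbf u=\sum_jX_j,\qquad X_j=a_j\mathrm{He}_J(G_j),\qquad a_j=t\nu^{-1/2}\tilde y_j\,\mathbf u\cdot\mathbf u_j.$$
By (A.7) and Hölder's inequality,
$$\sum_{j\in I}a_j^2\le Ct^2,\qquad\sum_{j\in I}|a_j|^3\le Cn^{-1/2}.$$
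At a sample point we also have $|a_i|\le t$, by (A.6). Thus (A.8) bounds every $L^q$ norm of every signed subsum of the $X_j$ by $C_qt$. This proves the moment bound for $\Psi$.

Integrating out $G'$ gives
$$\mathsf E\Psi(\mathbf x)=c_*\sqrt\nu\,(|\mathbf z|/\sqrt d)^kF,\qquad F=\mathsf E[\psi(G\cdot\mathbf u+V\cdot\mathbf u)-\psi(G\cdot\mathbf u-V\cdot\mathbf u)].$$
Change the signs of the $X_j$ one at a time. With $U_j=G\cdot\mathbf u+\sum_{l<j}X_l-\sum_{l>j}X_l$, Taylor's formula yields
$$F=\sum_j\mathsf E[\psi(U_j+X_j)-\psi(U_j-X_j)]=\sum_j\big\{2a_j\mathsf E[\mathrm{He}_J(G_j)\psi'(U_j)]+O(|a_j|^3)\big\}.\tag{A.9}$$

Fix $j\in I$, and let $\partial$ denote differentiation with respect to $G$ in the direction $\mathbf u_j$. For $1\le r\le J$,
$$\partial^rU_j=\mathbf 1\{r=1\}\,\mathbf u\cdot\mathbf u_j+\frac{J!}{(J-r)!}\sum_{l\ne j}\pm a_l(\mathbf u_l\cdot\mathbf u_j)^r\mathrm{He}_{J-r}(G_l).$$
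If $r\le J/2$, its $L^q$ norm is at most $C_q\varrho^r$ by (A.8). If $r>J/2$, the triangle inequality bounds it by $C_q\sqrt n\varrho^r\le C_q\varrho^{r/2}$. Gaussian integration by parts, the chain rule and Hölder's inequality now give
$$|\mathsf E[\mathrm{He}_J(G_j)\psi'(U_j)]|=|\mathsf E\,\partial^J\{\psi'(U_j)\}|\le C\varrho^{J/2}\le C/n.$$
Since $\sum|a_j|\le C\sqrt n$, the indices in $I$ contribute $O(n^{-1/2})$ to (A.9). This proves the claim on $\mathcal R$.

At $\mathbf x_i$ one further term remains. Since $\|U_i-G_i\|_{L^q}\le C_qt$ and $|a_i|\le t$, it equals $2a_i(c_J+O(t))$. Consequently
$$\mathsf E\Psi(\mathbf x_i)=y_i(1+O(t))+O(t^{-1}d^{-1/2}),$$
with implied constants independent of $t$. Fix $t$ small enough. ∎

For $h=\sum_jc_j\sigma(\mathbf w_j\cdot\mathbf x)$, define
$$\operatorname{cost}(h)=\sum_j(|c_j||\mathbf w_j|^k)^p.$$
Suppose that $\operatorname{cost}(h)\le R^p$. Giving each neuron equal incoming and outgoing norms represents $h/R$ by two matrices of Frobenius norm at most one.

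To reach depth $L$, let $N=k^{L-1}$ and
$$\Lambda_R(t)=\frac RN\big\{\sigma^{\circ(L-1)}(1+t/R)-1\big\},$$
where $\sigma^{\circ(L-1)}$ is the $(L-1)$-fold composition. For $L=1$ this is the identity. For $L\ge2$, the intercept supplies a constant neuron in the first hidden layer, and two neurons in each later layer compute the two terms in braces. In both cases,
$$\Lambda_R(h)\text{ is a network of depth }L\text{ and scale at most }CR.\tag{A.10}$$
For $|t|\le R$ we have $\Lambda_R(t)=(R/N)\{(1+t/R)^N-1\}$. Hence $\Lambda_R'\in[1/2,2]$ on $[-cR,cR]$, and $\Lambda_R(t)=(1+o(1))t$ when $t=o(R)$.

**Lemma A.6.** *Under Assumptions 2.1 and 2.2 there is $M_0\ge1$ such that the following holds w.h.p. For all $M\ge M_0$ and $\|\mathbf y\|_{n,q_0}\le1$, some $\Theta$ satisfies*
$$g_\Theta(\mathbf x_i)=y_i\ \text{ for all }i,\qquad\kappa(\Theta)\le CM^{(k-1)/2}K,\qquad P\min\{g_\Theta^2,1\}\le C/M+o(1).$$
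*The first two properties can be achieved with hidden widths $(n+1,2,\dots,2)$.*

*Proof.* Let $h$ be the average of $m=\lceil M\nu\rceil$ independent copies of $\Psi$. By Rosenthal's inequality, $\|h-\mathsf E\Psi\|_{L^{q_0}}\le CM^{-1/2}$ on the sample and on $\mathcal R$. Since $kp\le2$,
$$\mathsf E\operatorname{cost}(h)\le Cm(\sqrt\nu/m)^p\le C(M^{(k-1)/2}K)^p.$$
If $M_0$ is large, Markov's inequality gives a realization with $\|\mathbf y-h\|_{n,q_0}\le1/2$ and
$$\operatorname{cost}(h)\le C(M^{(k-1)/2}K)^p,\qquad\{P(h^2\mathbf 1_{\mathcal R})\}^{1/2}\le C(M^{-1/2}+d^{-1/2}).\tag{A.11}$$

Lemma A.5 holds for all label vectors simultaneously, so we may repeat this with the rescaled residual. After $r$ rounds the residual has norm at most $2^{-r}$. The sum of the functions obtained still satisfies (A.11), with a constant independent of $r$, because $\sum_r2^{-rp}<\infty$.

In particular, the vectors $(\sigma(\mathbf w\cdot\mathbf x_i))_{i\le n}$ span $\mathbb R^n$. Fix $n$ neurons that give a basis, and use them to fit the last residual. Their coefficients tend to zero as $r\to\infty$. We obtain a finite exact interpolant satisfying (A.11).

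Now put $R=C'M^{(k-1)/2}K$ with $C'$ large. By (A.6) there are numbers $y_i'$ with $\Lambda_R(y_i')=y_i$ and $|y_i'|\le2|y_i|$. Interpolate them by an $h$ as above, so that $\operatorname{cost}(h)\le R^p$. By (A.10) and the inequality $\min\{\Lambda_R(h)^2,1\}\le4h^2$, the network $\Lambda_R(h)$ has all three properties.

Finally, if $h$ has more than $n$ neurons, their value vectors are linearly dependent. Along such a dependence, the cost is concave and non-negative as long as no coefficient changes sign. We can therefore move until a coefficient vanishes, without changing the fitted values or increasing the cost. Repeating this leaves at most $n$ neurons. ∎

For $k>1$, a small fraction of the noise can be fitted at a less than proportional cost.

**Lemma A.7.** *Let Assumptions 2.1–2.3 hold. For every fixed $\tau\in(0,1]$ there is, w.h.p., a $\Theta$ with*
$$\kappa(\Theta)\le C\tau^{(k+1)/2}K,\qquad P_n(2\epsilon g_\Theta-g_\Theta^2)\ge c\tau.$$
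*The constants do not depend on $\tau$.*

*Proof.* W.h.p., $\|\epsilon\|_{n,q_0}\le C$ and $P_n\epsilon^2\ge v/2$. After rescaling, apply Lemma A.5 to the labels $\epsilon_i$. For independent copies $\Psi_j$ and $m=\lceil\tau\nu\rceil$, put
$$h=\frac t\nu\sum_{j\le m}\Psi_j,\qquad\Gamma=P_n(2\epsilon h-h^2).$$
Then $\mathsf EP_n(\epsilon h)\ge t\tau v/4$ and $\mathsf EP_nh^2\le Ct^2\tau$. For a small constant $t$ this gives $\mathsf E\Gamma\ge4c\tau$. Since $\Gamma\le P_n\epsilon^2\le C$, the event $\Gamma\ge2c\tau$ has auxiliary probability at least $c'\tau$.

By Chebyshev's inequality, $\operatorname{cost}(h)\le Cm\nu^{-p/2}$ with auxiliary probability $1-o(1)$. By Rosenthal's and Markov's inequalities, the same is true of $\|h\|_{n,q_0}\le\log n$. Choose a realization with all three properties, and take $R=C\tau^{(k+1)/2}K$ so that $\operatorname{cost}(h)\le R^p$.

We have $\max_i|h(\mathbf x_i)|=o(R)$, and $\Gamma\ge0$ implies $P_nh^2\le4P_n\epsilon^2$. Replacing $h$ by $\Lambda_R(h)$ therefore changes $\Gamma$ by $o(1)$. Now apply (A.10). ∎

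### A.3. Proofs of Theorems 2.1–2.3 and Corollary 3.1

Placing two networks side by side represents $g_\Theta+g_{\Theta'}$ with scale at most $2^{D/2}\max\{\kappa(\Theta),\kappa(\Theta')\}$. We use this below when adding $g_*$.

*Proof of Theorem 2.1.* By Assumption 2.3, the responses satisfy $\|\mathbf y\|_{n,q_0}\le C$ w.h.p. Lemma A.6 with $M=M_0$, after rescaling, gives the upper bound in (a). Every interpolant has $P_n(\Delta^2-2\epsilon\Delta)=-P_n\epsilon^2$, which tends to $-v$ in probability. Lemma A.4 with $\varepsilon=v/2$ therefore gives the lower bound.

For (b), the condition on the training error implies $P_n(2\epsilon\Delta-\Delta^2)\ge\varepsilon/2$ w.h.p. The integrand is at most $2b|\epsilon|$ where $|\Delta|<b$, and at most $\epsilon^2$ everywhere. Hence
$$\varepsilon/2\le Cb+C\,P_n\{|\Delta|\ge b\}^{1/2}.$$
It follows that $P_n\{|\Delta|\ge b\}\ge\rho$ for suitable constants $b,\rho\in(0,1]$. By (a), Theorem 2.4 applies with $\ell(\mathbf x,t)=|t-g_*(\mathbf x)|$. It gives $P\{|\Delta|\ge b/2\}\ge\delta'>0$, and so $\mathcal E(g_\Theta)\ge b^2\delta'/4$. ∎

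*Proof of Theorem 2.2.* (a) Let $\Delta=g_{\hat\Theta}-g_*$. Comparison with $\Theta_*$ gives
$$P_n(\Delta^2-2\epsilon\Delta)+\lambda\kappa(\hat\Theta)\le\lambda(\kappa(\Theta_*)+1)=o(1).$$
The first term is at least $-P_n\epsilon^2$. Thus $\kappa(\hat\Theta)\le C/\lambda=o(K)$ w.h.p. For every $\varepsilon>0$, Lemma A.4 then yields $\mathcal E(g_{\hat\Theta})\le2\varepsilon+o(1)$ w.h.p.

(b) Suppose that $\lambda K\le A_0$. Add the network of Lemma A.7 to $g_*$. The objective value of the sum is at most
$$P_n\epsilon^2-c\tau+CA_0\tau^{(k+1)/2}+o(1).$$
Since $k>1$, we can fix $\tau$ so small that $CA_0\tau^{(k+1)/2}\le c\tau/2$. Then, w.h.p., every solution has training error at most $v-c\tau/4$. Comparison with interpolants gives $\kappa(\hat\Theta)\le\kappa_{\min}+1\le2\kappa_{\min}$. Theorem 2.1(b) completes the proof of (b).

If $\lambda K\not\to\infty$, apply (b) along a subsequence. ∎

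*Proof of Theorem 2.3.* W.h.p., $\|\epsilon\|_{n,q_0}\le C$. Apply Lemma A.6 with $M=M_n$ to the labels $\epsilon_i/C$, multiply the resulting network by $C$, and add $g_*$. ∎

*Proof of Corollary 3.1.* Lemma A.6 applied to the labels $y_i$ proves the first claim. For the second, we may assume $a\le1$ and rescale so that $\kappa(\Theta)=K/a$. Then $y_ig_\Theta(\mathbf x_i)\ge1$ for all $i$.

W.h.p., at least $\pi_0n/2$ labels are flipped, and at these points $-s_*g_\Theta\ge1$. Theorem 2.4 with $\ell(\mathbf x,t)=-s_*(\mathbf x)t$ gives $P\{s_*g_\Theta<0\}\ge\delta'$. The misclassification probability is therefore at least $\pi_0+(1-2\pi_0)\delta'$. ∎
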